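\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{On C. Z\u{a}linescu's theorem about the extrema of a nonconvex
functional with double-well potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of C.~Z\u{a}linescu
[arXiv:1612.05620]. That theorem says that, for the $C^1$ norm and modulo
constants, the double-well energy studied by D.Y.~Gao and X.~Lu has exactly one
local extremum point, which is a maximizer. The proof uses one test function,
the intermediate value theorem, and the concavity of the potential between its
inflection points. A separate rescaling shows that there are no local extrema
for the $W^{1,p}$ norm when $1\le p<\infty$. Z\u{a}linescu proved this for
$p<4$ and left the other finite exponents open. Both results apply to the
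radial problem on an annulus as well.
\end{abstract}

\section{Introduction}

We begin by recalling the problem and the result to be discussed. Fix $a<b$
and $\lambda,\nu>0$, and put
\[
H(z):=\tfrac12\left(\tfrac12z^2-\lambda\right)^2,\qquad
\kappa:=\sqrt{2\lambda/3}.
\]
Gao and Lu \cite{GL} look for the local extrema of
\begin{equation}\label{I}
I[u]:=\int_a^b(\nu H\circ u'-fu),\qquad u\in C^1[a,b],\quad u'(a)=u'(b)=0,
\end{equation}
where $f\in C[a,b]$ has exactly one zero, $\int_a^bf=0$ and
$\|f\|_1<\nu\kappa^3$. They announce two local minimizers and one local
maximizer, modulo constants, without specifying a topology. Z\u{a}linescu
\cite[Th.~6]{Z} proved that for the norm
\begin{equation}\label{norm}
\|u\|:=\|u\|_\infty+\|u'\|_\infty
\end{equation}
the maximizer is the only local extremum point. His result is
Theorem~\ref{main} below.

The only earlier proof known to us is that of \cite{Z}. It establishes
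Fr\'echet differentiability (the case $p=\infty$ of Lemma~1 and Proposition~2
there). It then derives the Euler equation with a localized test function and
examines the three branches of roots of a cubic (Proposition~3). Finally, it
estimates a quartic Taylor expansion (Proposition~4) and transfers local
extrema in both directions between two function spaces (Proposition~5).

Our argument rests on two observations. First, the residual of the Euler
equation is itself an admissible variation, so no localization is needed.
Second, the derivative of a solution starts at $0$ and cannot reach the
inflection points $\pm\kappa$ of $H$. It therefore stays where $H$ is strictly
concave, and this gives both uniqueness and maximality. The outer roots of the
cubic and the remainder estimates are not needed, and only polynomials in one
real variable are differentiated.

The setting, the notation and the reduction (\ref{K}) below come from
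\cite{Z}. Testing an equation with its own residual is a classical device,
familiar from the proof of the du Bois-Reymond lemma. For related problems of
Gao and Ogden, Voisei and Z\u{a}linescu \cite{VZ1,VZ2} obtain extrema by
integrating pointwise inequalities, as we do in Proposition~\ref{max}; in
\cite{VZ2} they also disprove claims of local extremality in $L^4$. Our
perturbation for finite $p$ is a Weierstrass-type needle variation at an
endpoint; compare the boundary variations of Ball and Marsden \cite{BM}.

\medskip

We work with the weighted problem of \cite{Z}. Let $\theta,f\in C[a,b]$ with
$\theta>0$ on $[a,b]$, and set
\begin{gather*}
X:=\{v\in C[a,b]\mid v(a)=v(b)=0\},\qquad Y:=\{u\in C^1[a,b]\mid u'\in X\},\\
J(u):=\int_a^b\theta\,(H\circ u'-fu)\quad(u\in Y),\qquad
F(x):=-\frac1{\theta(x)}\int_a^x\theta f .
\end{gather*}
The standing hypothesis is
\begin{equation}\label{hyp}
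F\in X,\qquad \|F\|_\infty<\kappa^3 .
\end{equation}
Since $(\theta F)'=-\theta f$ and $F(a)=F(b)=0$, integration by parts gives
\begin{equation}\label{K}
J(u)=K(u')\quad(u\in Y),\qquad\text{where}\quad
K(v):=\int_a^b\theta\,(H\circ v-Fv)\quad(v\in X).
\end{equation}
For constant $\theta$, our $F$ is the primitive of $-f$ used in
\cite[Section~1]{Z}. For variable $\theta$, identity (\ref{K}) requires the
weighted primitive above, which is the one used in \cite[Section~4]{Z}. The
next section relies only on (\ref{hyp}) and (\ref{K}), so there $F$ may be any
function satisfying (\ref{hyp}). It need not be differentiable or of constant
sign.

\section{The local extrema of the functions $K$ and $J$}

The polynomial $G(z):=H'(z)=z(\frac12z^2-\lambda)$ satisfies
\[
G'(z)=\tfrac32(z^2-\kappa^2),\qquad G(0)=0,\qquad G(\pm\kappa)=\mp\kappa^3 .
\]
Hence it is a decreasing homeomorphism of $(-\kappa,\kappa)$ onto
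$(-\kappa^3,\kappa^3)$. As in \cite{Z}, we call its inverse $z_2$. By
(\ref{hyp}) and the compactness of $[a,b]$,
\begin{equation}\label{vstar}
v_*:=z_2\circ F\in X,\qquad \|v_*\|_\infty<\kappa .
\end{equation}
For $v,h\in X$, the function $t\mapsto K(v+th)$ is a polynomial whose
derivative at $0$ is
\[
T_v(h):=\int_a^b\theta\,(G\circ v-F)\,h .
\]
Following \cite{Z}, we call $v$ \emph{stationary} if $T_v(h)=0$ for all
$h\in X$.

\begin{proposition}\label{stat}
A function $v\in X$ is stationary if and only if $v=v_*$.
\end{proposition}

Proof. Since $G\circ v_*=F$, the function $v_*$ is stationary. Conversely, let
$v$ be stationary. The residual $h:=G\circ v-F$ is continuous and vanishes at
$a$ and $b$, so $h\in X$. Then $0=T_v(h)=\int_a^b\theta h^2$, whence
$G\circ v=F$. As $|F|<\kappa^3=|G(\pm\kappa)|$, the function $v$ omits the
values $\pm\kappa$. Because $v(a)=0$, the intermediate value theorem gives
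$|v|<\kappa$ on $[a,b]$. Therefore $v=z_2\circ F$. \hfill$\square$

\begin{proposition}\label{max}
If $v\in X$, $\|v\|_\infty\le\kappa$ and $v\ne v_*$, then $K(v)<K(v_*)$.
\end{proposition}

Proof. Fix $x\in[a,b]$. The function $z\mapsto H(z)-F(x)z$ is strictly concave
on $[-\kappa,\kappa]$, and its derivative $G(z)-F(x)$ vanishes at $v_*(x)$.
Thus
\[
H(v(x))-F(x)v(x)\le H(v_*(x))-F(x)v_*(x),
\]
with strict inequality wherever $v(x)\ne v_*(x)$. Both sides are continuous in
$x$, so multiplying by $\theta(x)$ and integrating gives the claim.
\hfill$\square$

\medskip

These two facts yield \cite[Th.~6]{Z}, whose numbering of the assertions we
keep.

\begin{theorem}\label{main}
Give $Y$ the norm (\ref{norm}) and $X$ the norm $\|\cdot\|_\infty$. For
$\overline u\in Y$ and $\overline v:=\overline u'$, each of the following
statements implies all the others:

\emph{(i)} $J$ has a local maximum on $Y$ at $\overline u$;

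\emph{(ii)} $J$ has a local extremum on $Y$ at $\overline u$;

\emph{(iii)} $\overline v$ is stationary for $K$;

\emph{(iv)} $K$ has a local extremum at $\overline v$;

\emph{(v)} $K$ has a local maximum at $\overline v$;

\emph{(vi)} $\overline v=z_2\circ F$;

\emph{(vii)} $\overline u(x)=u_0+\int_a^xz_2\circ F$ on $[a,b]$ for some
$u_0\in\mathbb R$.
\end{theorem}

Proof. The implications (i)$\Rightarrow$(ii) and (v)$\Rightarrow$(iv) are
trivial, (vi)$\Leftrightarrow$(vii) is the fundamental theorem of calculus,
and (iii)$\Rightarrow$(vi) is Proposition~\ref{stat}. Proposition~\ref{max}
gives (vi)$\Rightarrow$(v), because by (\ref{vstar}) the ball
$\|v\|_\infty\le\kappa$ is a neighborhood of $v_*$. Next,
(v)$\Rightarrow$(i) follows from (\ref{K}) and
$\|u'-\overline v\|_\infty\le\|u-\overline u\|$.

Finally, assume (ii) or (iv). Take $h\in X$ and a primitive $w\in Y$ of $h$.
The polynomial $t\mapsto J(\overline u+tw)=K(\overline v+th)$ has a local
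extremum at $0$, so $T_{\overline v}(h)=0$. This is (iii). \hfill$\square$

\medskip

We turn to finite exponents. In \cite[Prop.~4]{Z} local extrema are excluded
for $p<4$ by means of spikes of unbounded height, and the question whether
$v_*$ is a local maximizer for $4\le p<\infty$ is left open. A bump of fixed
height handles all finite $p$ at once. The argument is independent of the
preceding results and does not use the bound on $\|F\|_\infty$.

\begin{proposition}\label{finite}
Let $1\le p<\infty$. Then $K$ has no local extremum on $(X,\|\cdot\|_p)$, and
$J$ has no local extremum on $Y$ for the norm of $W^{1,p}(a,b)$.
\end{proposition}

Proof. Fix $v\in X$ and $c>0$, and let $\varphi(s):=c\sin\pi s$ for
$0\le s\le1$ and $\varphi(s):=0$ for $s>1$. For $0<\varepsilon<b-a$ put
$h_\varepsilon(x):=\varphi((x-a)/\varepsilon)$. Then $h_\varepsilon\in X$ and
$\|h_\varepsilon\|_p\le c\,\varepsilon^{1/p}$. With $x=a+\varepsilon s$ we have
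\[
\frac{K(v+h_\varepsilon)-K(v)}{\varepsilon}
=\int_0^1\theta(x)\big[H(v(x)+\varphi(s))-H(v(x))-F(x)\varphi(s)\big]\,ds .
\]
The integrand is continuous in $(\varepsilon,s)\in[0,b-a]\times[0,1]$, and
$v(a)=F(a)=0$. So, as $\varepsilon\to0$, the quotient tends to
\[
\theta(a)\int_0^1\big(H\circ\varphi-H(0)\big)
=\theta(a)\int_0^1\Big(\frac{\varphi^4}{8}-\frac{\lambda\varphi^2}{2}\Big)
=\frac{\theta(a)\,c^2}{64}\,(3c^2-16\lambda).
\]
This is negative for $c^2=\lambda$ and positive for $c^2=6\lambda$. Hence $K$
takes values both below and above $K(v)$ in every $\|\cdot\|_p$-neighborhood
of $v$.

For $u\in Y$, apply this to $v:=u'$ and set
$w_\varepsilon(x):=\int_a^xh_\varepsilon$. Then $w_\varepsilon\in Y$ and
$\|w_\varepsilon\|_\infty\le c\,\varepsilon$, so $w_\varepsilon\to0$ in
$W^{1,p}(a,b)$. Since $J(u+w_\varepsilon)-J(u)=K(v+h_\varepsilon)-K(v)$, the
assertion about $J$ follows. \hfill$\square$

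\section{Consequences for Gao and Lu's problem \cite{GL}}

The functional (\ref{I}) is $J$ with $\theta=\nu$ and with $f/\nu$ in place of
$f$. Here $F(x)=-\nu^{-1}\int_a^xf$, so $F\in X$ and
$\|F\|_\infty\le\|f\|_1/\nu<\kappa^3$. By Theorem~\ref{main}, for the norm
(\ref{norm}) the local extremum points of $I$ are exactly the primitives of
$v_*$. They are local maximizers, and the strict inequality in
Proposition~\ref{max} shows that they are not local minimizers. For the
$W^{1,p}$ norms with $p<\infty$, Proposition~\ref{finite} excludes local
extrema altogether. We thus recover the conclusion of \cite{Z} that the two
local minimizers announced in \cite[Th.~1.1]{GL} do not exist under the
constraints in (\ref{I}).

\section{Consequences for Lu and Gao's problem \cite{LG}}

Let $\Omega:=\{x\in\mathbb R^n\mid a<|x|<b\}$ with $a>0$, and let
$\gamma_n:=2\pi^{n/2}/\Gamma(n/2)$. The energy studied in \cite{LG} is
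\[
I_\Omega[u]:=\int_\Omega\big(\nu H(|\nabla u(x)|)-f(|x|)u(x)\big)\,dx,
\]
and the hypotheses made there on $f\in C[a,b]$ include
\begin{equation}\label{rad}
\int_\Omega f(|x|)\,dx=0,\qquad
\int_\Omega\big|f(|x|)\big|\,dx<\nu\gamma_na^{n-1}\kappa^3 .
\end{equation}
As in \cite[Section~4]{Z}, we take as admissible the radial $C^1$ functions
with zero normal derivative, that is, $u(x)=w(|x|)$ with $w\in Y$.

In polar coordinates $I_\Omega[u]=J(w)$, with $\theta(r)=\nu\gamma_nr^{n-1}$
and with $f/\nu$ in place of $f$. Thus
\[
F(r)=-\frac1{\nu r^{n-1}}\int_a^r\rho^{n-1}f(\rho)\,d\rho,
\]
and (\ref{rad}) implies (\ref{hyp}). We have $|\nabla u(x)|=|w'(|x|)|$, and
$r^{n-1}$ lies between two positive constants on $[a,b]$. Hence the $C^1$
norms of $u$ and $w$ agree, and their $W^{1,p}$ norms are equivalent, so the
results of Section~2 apply. For the $C^1$ norm, $I_\Omega$ has no local
minimizer among the admissible functions, and its local maximizers are exactly
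\[
u(x)=u_0+\int_a^{|x|}z_2(F(\rho))\,d\rho,\qquad u_0\in\mathbb R .
\]
For the norm of $W^{1,p}(\Omega)$ with $1\le p<\infty$, it has no local
extremum among them.

\begin{thebibliography}{9}

\bibitem{BM} J.M. Ball, J.E. Marsden: Quasiconvexity at the boundary,
positivity of the second variation and elastic stability, Arch. Rational Mech.
Anal. 86 (1984), 251--277.

\bibitem{GL} D.Y. Gao, X. Lu: On the extrema of a nonconvex functional with
double-well potential in 1D, Z. Angew. Math. Phys. (2016) 67:62.

\bibitem{LG} X. Lu, D.Y. Gao: On the extrema of a nonconvex functional with
double-well potential in higher dimensions, arXiv:1607.03995 (2016).

\bibitem{VZ1} M.D. Voisei, C. Z\u{a}linescu: On D.Y. Gao and R.W. Ogden's paper
``Multiple solutions to non-convex variational problems with implications for
phase transitions and numerical computation'', arXiv:1101.3534 (2011).

\bibitem{VZ2} M.D. Voisei, C. Z\u{a}linescu: A non-convex variational problem
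appearing in a large deformation elasticity problem, arXiv:1202.3515 (2012).

\bibitem{Z} C. Z\u{a}linescu: On D.Y. Gao and X. Lu paper ``On the extrema of a
nonconvex functional with double-well potential in 1D'', arXiv:1612.05620
(2016).

\end{thebibliography}

\end{document}
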